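\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hel}{D_{\mathrm H}}

\title{A short proof of the error bounds for tensor-train\\ sequential learning in state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the accumulation of errors when the posterior density of a state-space model is approximated recursively. Zhao and Cui bounded the Hellinger error of their squared tensor-train (TT) algorithm by a weighted sum of the errors made in the individual steps. We give a short, self-contained proof of this theorem. On the space of state paths, each step of the algorithm changes a single factor in a product. The bound then follows from the triangle inequality and one application of the Cauchy--Schwarz inequality, with no auxiliary lemmas and no recursion for the error. The argument lowers the leading constant from $\sqrt2$ to the optimal value $1$, and it covers smoothing and path estimation as well. We also prove the companion $L^1$ bound for signed approximations.
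\end{abstract}

\section{Introduction}

A state-space model describes a hidden Markov process $\{X_t\}_{t\ge0}$ that is seen only through noisy observations $\{Y_t\}_{t\ge1}$. It is specified by a transition density $f(x_t|x_{t-1},\theta)$, an observation density $g(y_t|x_t,\theta)$, and a prior density $\mu_0(x_0,\theta)$ for the initial state and the unknown parameter. Writing
\[
h_t(x_t,\theta,x_{t-1}) = f(x_t|x_{t-1},\theta)\,g(y_t|x_t,\theta),
\]
the parameter, the states and the data have the joint density
\begin{equation}\label{eq:joint}
p(\theta,x_{0:t},y_{1:t}) = \mu_0\,h_1h_2\cdots h_t .
\end{equation}

\subsection{Sequential learning and error accumulation}

Filtering, parameter estimation, path estimation and smoothing ask for the posterior marginals of $x_t$, of $\theta$, of $x_{0:t}$, and of $x_k$ with $k<t$, respectively. \citet{ZC} approach all four problems through the posterior density $p_t$ of $(x_t,\theta,x_{t-1})$. At time $k$, their algorithm updates the previous approximation exactly to obtain an unnormalized density $q_k$, and then compresses $q_k$ to a squared TT $\hat\pi_k$.

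Their main error bound \citep[Theorem~8]{ZC} is the following. If $\|\sqrt{\hat\pi_k}-\sqrt{q_k}\|_{L^2}\le\epsilon_k$ and $\int h_k\dd x_k\le C$ for all $k$, then the normalization $\hat p_t$ of $\hat\pi_t$ satisfies
\begin{equation}\label{eq:ZC}
\Hel(\hat p_t,p_t)\le\frac{\sqrt2}{\sqrt{p(y_{1:t})}}\sum_{k=1}^t C^{(t-k)/2}\epsilon_k ,
\end{equation}
where $\Hel$ is the Hellinger distance. Their Theorem~7 is an $L^1$ counterpart for approximations that may change sign. We prove both results under the original hypotheses.

\subsection{Related work and our contributions}

The original proof of \eqref{eq:ZC} compares the exact and approximate marginals at every time. It has five parts:
\begin{enumerate}
\item marginalization decreases $f$-divergences, by Jensen's inequality for conditional density ratios (Lemma~13 of that paper);
\item the same holds for square roots of unnormalized densities (Lemma~14);
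\item this yields a bound on the error propagated from the previous step (Proposition~6);
\item an induction adds up the propagated errors;
\item a normalization estimate (Lemma~1), imported from \citet[Theorem~1]{CD}, converts the result to a Hellinger distance.
\end{enumerate}
The later general framework of \citet{WG} also proceeds by propagating errors, through Lipschitz estimates for the normalized Bayesian update.

Our proof does not compare the exact and approximate marginals at intermediate times. We keep the past states that the algorithm integrates out, so that each step changes one factor of a product that starts as \eqref{eq:joint}. The square root of a product is the product of the square roots, and hence the effect of one step is given by an identity, \eqref{eq:step}. Marginalization and normalization are needed only once, at the end, and the single chain of inequalities \eqref{eq:chain} deals with both. These two displays replace the five parts above. They also give the optimal constant, and an error bound for the path estimation algorithm of \citet{ZC}, which their analysis does not cover.

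The devices we use are known. Telescoping over the time at which one switches from the approximate to the exact recursion is standard for Feynman--Kac models; see \citet[Chapter~7]{DM} and, for recent developments, \citet{DMG}. The backward factorization of a path density is classical \citep{CMR}, and \citet{ZC} themselves use it for sampling. Telescoping on path space appears in \citet{GLO}. The closest analysis is that of \citet{CGGL}, who control a smoother built from approximate backward kernels by its one-step errors in total variation. Their result concerns additive functionals and assumes that the kernels are bounded above and below. Our contribution is to apply the telescoping to \emph{square roots of unnormalized} path densities, where no stability estimate is required.

\subsection{Outline}

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:error} contains the complete proofs of the two error bounds. Section~\ref{sec:ext}, on which those proofs do not depend, gives two further consequences of the argument and shows that the constant is optimal.

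\subsection{Notation}

States and parameters take values in measurable sets $\mathcal X\subseteq\mathbb R^m$ and $\Theta\subseteq\mathbb R^d$, and all densities are taken with respect to the Lebesgue measure. We write $x_{i:j}=(x_i,\dots,x_j)$. An empty product equals one, and integration over an empty list of variables does nothing. Norms, and integrals written without a differential, are taken over all state and parameter variables present. For probability densities $p$ and $\hat p$,
\[
\Hel(\hat p,p)^2=\frac12\big\|\sqrt{\hat p}-\sqrt p\big\|_{L^2}^2=1-\int\sqrt{\hat p\,p}.
\]

\section{Recursive posterior approximation}\label{sec:alg}

Fix the data, and suppose that the evidence $z_t=p(y_{1:t})$ is positive and finite, so that the posterior is defined. The exact target at time $t$ is $p_t=\pi_t/z_t$, where
\begin{equation}\label{eq:pi}
\pi_t(x_t,\theta,x_{t-1})=\int\mu_0\,h_1\cdots h_t\dd x_{0:t-2}.
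\end{equation}
Algorithms~1 and~2 of \citet{ZC} both have the following form.

\begin{alg}[Sequential estimation]\label{alg}
Starting from the prior $\mu_0$, do the following for $k=1,2,\dots$
\begin{enumerate}
\item[(a)] \textbf{Update.} Set $q_k(x_k,\theta,x_{k-1})=\mu_{k-1}(x_{k-1},\theta)\,h_k(x_k,\theta,x_{k-1})$.
\item[(b)] \textbf{Approximation.} Replace $q_k$ by an integrable function $\hat\pi_k(x_k,\theta,x_{k-1})$.
\item[(c)] \textbf{Integration.} Set $\mu_k(x_k,\theta)=\int\hat\pi_k\dd x_{k-1}$.
\end{enumerate}
\end{alg}

In the basic version, $\hat\pi_k$ is a TT and may take negative values. In the squared version, $\hat\pi_k=\phi_k^2+\tau_k\lambda$, where $\phi_k$ is a TT approximation of $\sqrt{q_k}$, $\lambda$ is a reference probability density and $\tau_k\ge0$. In that case $\hat\pi_k$ is an \emph{unnormalized density}, by which we mean a non-negative function with mass $\hat z_k=\int\hat\pi_k\in(0,\infty)$, and we set $\hat p_k=\hat\pi_k/\hat z_k$. The TT format itself plays no role in the two theorems below.

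\section{Error analysis}\label{sec:error}

We use the assumption of \citet{ZC}.

\begin{assumption}\label{ass}
For every $k$, the constant $C_k$ is finite, where either
\[
C_k=\sup_{x_k,\theta}g(y_k|x_k,\theta)
\qquad\text{or}\qquad
C_k=\sup_{x_{k-1},\theta}\int h_k\dd x_k .
\]
\end{assumption}

Because $f$ integrates to one in $x_k$, both choices give
\begin{equation}\label{eq:C}
\int h_k\dd x_k\le C_k\le C:=\sup_jC_j .
\end{equation}

\subsection{Signed approximations}

The $L^1$ bound only uses the linearity of steps (a) and (c). Here we keep the recursion of \citet{ZC}, and the inequality $|\int u|\le\int|u|$ takes the place of their Jensen argument.

\begin{theorem}[{\citealp[Theorem~7]{ZC}}]\label{thm:L1}
Let Assumption~\ref{ass} hold, and let $\|\hat\pi_k-q_k\|_{L^1}\le\epsilon_k$ for all $k$. Put $e_0=0$ and $e_t=\|\hat\pi_t-\pi_t\|_{L^1}$. Then, for $t\ge1$,
\[
e_t\le C_te_{t-1}+\epsilon_t\le\sum_{k=1}^tC^{t-k}\epsilon_k .
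\]
\end{theorem}

\begin{proof}
We have $q_1=\pi_1$, and for $t\ge2$,
\[
\hat\pi_t-\pi_t=h_t\int(\hat\pi_{t-1}-\pi_{t-1})\dd x_{t-2}+(\hat\pi_t-q_t).
\]
Taking $L^1$ norms and using \eqref{eq:C} gives the first inequality. Iterating it gives the second.
\end{proof}

\subsection{Non-negative approximations}

The next theorem is \eqref{eq:ZC} without the factor $\sqrt2$.

\begin{theorem}\label{thm:H}
Let Assumption~\ref{ass} hold, and let each $\hat\pi_k$ be an unnormalized density with $\|\sqrt{\hat\pi_k}-\sqrt{q_k}\|_{L^2}\le\epsilon_k$. Then, for $t\ge1$,
\[
\Hel(\hat p_t,p_t)\le\frac1{\sqrt{p(y_{1:t})}}\sum_{k=1}^tC^{(t-k)/2}\epsilon_k .
\]
\end{theorem}

\begin{proof}
Let $b_k=\hat\pi_k/\mu_k$ be the conditional density of $x_{k-1}$ given $(x_k,\theta)$ under $\hat\pi_k$; where $\mu_k\in\{0,\infty\}$, take any fixed probability density. Thus $\hat\pi_k=b_k\mu_k$ almost everywhere, and $\int b_k\dd x_{k-1}=1$. Define functions of $(\theta,x_{0:t})$ by
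\begin{equation}\label{eq:W}
W_k=b_1\cdots b_k\;\mu_k\;h_{k+1}\cdots h_t,\qquad k=0,\dots,t .
\end{equation}
Integrating over $x_0,x_1,\dots$ in this order removes $b_1,b_2,\dots$ one at a time. Hence $\int W_t\dd x_{0:t-2}=\hat\pi_t$, while $\int W_0\dd x_{0:t-2}=\pi_t$ by \eqref{eq:pi}.

To pass from $W_{k-1}$ to $W_k$, one replaces the factor $\mu_{k-1}h_k=q_k$ by $b_k\mu_k=\hat\pi_k$. Therefore
\begin{equation}\label{eq:step}
\big\|\sqrt{W_k}-\sqrt{W_{k-1}}\big\|_{L^2}^2
=\int b_1\cdots b_{k-1}\,\big(\sqrt{\hat\pi_k}-\sqrt{q_k}\big)^2\,h_{k+1}\cdots h_t
\le C^{t-k}\epsilon_k^2 .
\end{equation}
For the inequality, integrate over $x_0,\dots,x_{k-2}$ to remove the factors $b_j$, and then over $x_t,\dots,x_{k+1}$ using \eqref{eq:C}.

Let $\rho=\int\sqrt{\hat p_tp_t}=1-\Hel(\hat p_t,p_t)^2\in[0,1]$. The Cauchy--Schwarz inequality in $x_{0:t-2}$ gives $\int\sqrt{W_tW_0}\le\int\sqrt{\hat\pi_t\pi_t}=\rho\sqrt{\hat z_tz_t}$, and so
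\begin{equation}\label{eq:chain}
\begin{aligned}
\big\|\sqrt{W_t}-\sqrt{W_0}\big\|_{L^2}^2
&\ge\hat z_t+z_t-2\rho\sqrt{\hat z_tz_t}\\
&=\big(\sqrt{\hat z_t}-\rho\sqrt{z_t}\big)^2+z_t(1-\rho^2)
\;\ge\;z_t(1-\rho)=z_t\,\Hel(\hat p_t,p_t)^2 .
\end{aligned}
\end{equation}
By \eqref{eq:step} and the triangle inequality, the left-hand side is at most $\big(\sum_{k=1}^tC^{(t-k)/2}\epsilon_k\big)^2$.
\end{proof}

The products \eqref{eq:W} have a familiar meaning in TT computations. As $k$ increases, the factor $\mu_k$ moves from left to right and leaves normalized factors behind it. This is the pattern of an orthogonalizing truncation sweep \citep{O}, here performed along the time axis.

\begin{remark}
Like \eqref{eq:ZC}, Theorem~\ref{thm:H} takes the errors $\epsilon_k$ as given. For $\hat\pi_k=\phi_k^2+\tau_k\lambda$ they are easily related to the error of the TT $\phi_k$. Expanding the square and using $\sqrt{\hat\pi_k}\ge\phi_k$ gives
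\[
\big\|\sqrt{\hat\pi_k}-\sqrt{q_k}\big\|_{L^2}^2\le\big\|\phi_k-\sqrt{q_k}\big\|_{L^2}^2+\tau_k .
\]
If $\tau_k\le\|\phi_k-\sqrt{q_k}\|_{L^2}^2$, one may thus take $\epsilon_k=\sqrt2\,\|\phi_k-\sqrt{q_k}\|_{L^2}$, as in \citet[Proposition~4]{CD}.
\end{remark}

\section{Path estimation, averaging and optimality}\label{sec:ext}

\subsection{Path estimation and smoothing}

The density $W_0/z_t$ is the exact posterior of $(\theta,x_{0:t})$. The density $W_t/\hat z_t=b_1\cdots b_{t-1}\,\hat p_t$ is the one from which the backward sampler of \citet[Algorithm~4]{ZC} draws its paths, before they are reweighted.

\begin{corollary}\label{cor:path}
Under the hypotheses of Theorem~\ref{thm:H}, the same bound holds for the Hellinger distance between $W_t/\hat z_t$ and $W_0/z_t$, and between their marginals on any set of variables. In particular, it holds for filtering, parameter estimation, path estimation and smoothing.
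\end{corollary}

\begin{proof}
In the last paragraph of the proof of Theorem~\ref{thm:H}, replace $\hat p_t$ and $p_t$ by the two marginals, and $x_{0:t-2}$ by the variables that are integrated out, if any.
\end{proof}

\subsection{Averaging over the data}

In Theorem~\ref{thm:H}, the relative error $\epsilon_k/\sqrt{z_k}$ carries the weight $(C^{t-k}z_k/z_t)^{1/2}$, which is at least one and can grow exponentially in $t-k$. Integrating \eqref{eq:step} over the data removes these weights, and Assumption~\ref{ass} is then not needed.

\begin{corollary}\label{cor:avg}
Let each $\hat\pi_k$ depend on the data only through $y_{1:k}$, and be jointly measurable in the data and its arguments. Suppose that, for almost every $y_{1:k}$ with $z_k>0$, it is an unnormalized density with $\|\sqrt{\hat\pi_k}-\sqrt{q_k}\|_{L^2}\le\delta_k\sqrt{z_k}$, where $\delta_k$ is a constant. If the data are distributed according to the model \eqref{eq:joint}, then
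\[
\Big(\mathbb E\,\Hel(\hat p_t,p_t)^2\Big)^{1/2}\le\sum_{k=1}^t\delta_k .
\]
The same holds for each pair of densities in Corollary~\ref{cor:path}.
\end{corollary}

\begin{proof}
On the set of $y_{1:t}$ with $z_t>0$, put $a_k=\|\sqrt{W_k}-\sqrt{W_{k-1}}\|_{L^2}$. Neither the equality in \eqref{eq:step} nor \eqref{eq:chain} uses Assumption~\ref{ass}. The latter gives $\sqrt{z_t}\,\Hel\le\sum_ka_k$ almost everywhere on this set.

Now integrate the equality in \eqref{eq:step} over the data. The observations $y_{k+1:t}$ occur only in $h_{k+1},\dots,h_t$, and $\iint h_j\dd y_j\dd x_j=1$. Since $z_t>0$ implies $z_k>0$,
\[
\int_{z_t>0}a_k^2\dd y_{1:t}
\le\int_{z_k>0}\big\|\sqrt{\hat\pi_k}-\sqrt{q_k}\big\|_{L^2}^2\dd y_{1:k}
\le\delta_k^2\int z_k\dd y_{1:k}=\delta_k^2 .
\]
As $\mathbb E\,\Hel^2=\int_{z_t>0}z_t\Hel^2\dd y_{1:t}$, the claim follows from the triangle inequality in $L^2(\mathrm dy_{1:t})$.
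\end{proof}

\subsection{Optimality of the constant}

\begin{example}
Fix $t\ge1$, $C>0$ and $\eta\in(0,1)$. Let $\mathcal X=\Theta=[0,1]$ and $\mu_0=f=1$, and let the observations be uniform on $[0,1/C]$. Then $h_k=C$, $z_t=C^t$ and $p_t=1$. Take the squared rank-one approximations
\[
\hat\pi_k=C^k\Big(1-\frac kt\,\mathbf 1_{[0,\eta]}(\theta)\Big)^2,\qquad k=1,\dots,t .
\]
Their errors are $\epsilon_k=C^{k/2}\sqrt\eta/t$, so the bound of Theorem~\ref{thm:H} equals $\sqrt\eta$. The density $\hat p_t$ is uniform on $\{\theta>\eta\}$, which gives $\Hel(\hat p_t,p_t)^2=1-\sqrt{1-\eta}$. The ratio of the error to the bound is $(1+\sqrt{1-\eta})^{-1/2}$, and it tends to one as $\eta\to1$. Hence the leading constant in Theorem~\ref{thm:H} cannot be lowered for any $t$ or $C$.
\end{example}

\section{Conclusion and further extensions}

Viewed on path space, recursive posterior approximation modifies a product one factor at a time. This reduces the Hellinger bound of \citet{ZC} to \eqref{eq:step} and \eqref{eq:chain}, and gives one estimate for all four sequential learning problems. The proof uses only non-negativity and the one-step errors, so it applies equally to preconditioned TT approximations and to other density surrogates. The ranks needed to attain a prescribed $\epsilon_k$ are a separate question of approximation theory, discussed in \citet[Section~4.2]{ZC}. Any estimate of that kind can be inserted into the bounds above.

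\begin{thebibliography}{9}

\bibitem[Capp\'e et~al.(2005)]{CMR}
Olivier Capp\'e, Eric Moulines, and Tobias Ryd\'en.
\newblock \emph{Inference in Hidden Markov Models}.
\newblock Springer, 2005.

\bibitem[Chagneux et~al.(2022)]{CGGL}
Mathis Chagneux, \'Elisabeth Gassiat, Pierre Gloaguen, and Sylvain Le~Corff.
\newblock Amortized backward variational inference in nonlinear state-space models.
\newblock \emph{arXiv preprint} 2206.00319, 2022.

\bibitem[Cui and Dolgov(2022)]{CD}
Tiangang Cui and Sergey Dolgov.
\newblock Deep composition of tensor-trains using squared inverse Rosenblatt transports.
\newblock \emph{Foundations of Computational Mathematics}, 22(6):1863--1922, 2022.

\bibitem[Del~Moral(2004)]{DM}
Pierre Del~Moral.
\newblock \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}.
\newblock Springer, 2004.

\bibitem[Del~Moral and Gerber(2026)]{DMG}
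Pierre Del~Moral and Mathieu Gerber.
\newblock A perturbation theory for Feynman--Kac models and their particle interpretations.
\newblock \emph{arXiv preprint} 2610.21587, 2026.

\bibitem[Gloaguen et~al.(2022)]{GLO}
Pierre Gloaguen, Sylvain Le~Corff, and Jimmy Olsson.
\newblock A pseudo-marginal sequential Monte Carlo online smoothing algorithm.
\newblock \emph{Bernoulli}, 28(4):2606--2633, 2022.

\bibitem[Oseledets(2011)]{O}
Ivan Oseledets.
\newblock Tensor-train decomposition.
\newblock \emph{SIAM Journal on Scientific Computing}, 33(5):2295--2317, 2011.

\bibitem[Wang and Gorodetsky(2025)]{WG}
Liliang Wang and Alex Gorodetsky.
\newblock A global Lipschitz stability perspective for understanding approximate approaches in Bayesian sequential learning.
\newblock \emph{arXiv preprint} 2507.20379, 2025.

\bibitem[Zhao and Cui(2024)]{ZC}
Yiran Zhao and Tiangang Cui.
\newblock Tensor-train methods for sequential state and parameter learning in state-space models.
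\newblock \emph{Journal of Machine Learning Research}, 25(244):1--51, 2024. arXiv:2301.09891.

\end{thebibliography}
\end{document}
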